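\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\proba{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathbf{A}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\W{\mathbf{W}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\bZ{\mathbf{Z}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}

\begin{document}

\title{Where the kernel method stops: generating functions of slotted priority networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel method gives explicit generating functions for a slotted priority queue and for two slotted queues in tandem. We ask which networks can be built from these two blocks without losing such formulas. We consider connected feed-forward networks of unit-rate servers with fixed routes, static priorities, independent bounded batch arrivals, and at least one flow entering at each server. The answer depends on the sets of flows that compete for a server. If any two of these sets are nested or disjoint, then the transient and stationary generating functions of the joint backlog are D-finite for all stable arrival laws. We compute them and determine exactly when they are algebraic. In every other network, for almost all stable laws with batches bounded by a given $d\ge2$, the stationary function is not D-finite and the transient one is not even D-algebraic.
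\end{abstract}

\section{Introduction}

A link that transmits one packet per time slot is a basic model for dimensioning buffers. When the generating function of its backlog is known, overflow probabilities can be computed instead of bounded. It is therefore useful to know in advance whether a network of such links has a tractable generating function.

Bouillard, Comte, de Panafieu and Mathieu~\cite{BCPM18} used the kernel method to solve a server shared by flows with priorities and, separately, two servers in tandem with cross-traffic. The tandem has one unknown function too many, and is solved thanks to an extra relation. Its two flows are also merged in the second queue, which the authors point out as a limitation. This leads to our question: \emph{which combinations of routes and priorities remain solvable?}

Several positive results are known. Morrison~\cite{Mor78} showed that a sink tree of unit-rate servers has the same output as a single queue, and Neely~\cite{Nee99} reduced the analysis of one node of such a tree to that of a system with at most two stages. In continuous time, joint transforms have been computed in any dimension when the inputs are totally ordered~\cite{Kel93,DDR07,BBRW14}. Without such an order, two queues already lead to boundary value problems~\cite{FH84,FIM17}.

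Combinatorics measures solvability by the hierarchy of algebraic, D-finite and D-algebraic functions. Walks with small steps in the quadrant have been classified in this way~\cite{BM10,KR12,DHRS18,BBR21}, and so has the stationary reflected Brownian motion in a wedge~\cite{BEFHR}. We know of no such classification for queueing networks with arbitrarily many buffers.

In this article, we give one for connected feed-forward priority networks with independent bounded arrivals, in which some flow enters at every server (Theorem~\ref{th:main}). We attach to the network a family of sets of competing flows. If the family is a chain, the generating functions are algebraic; this is the slotted counterpart of the ordered case above. If its members are pairwise nested or disjoint, the functions are D-finite, and two disjoint members with batch arrivals make them transcendental. If two members cross, then for almost all arrival laws the functions are not D-finite.

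In \S\ref{sec:gf}, we recall the three classes of functions. The model and the result are stated in \S\ref{sec:model}. We solve the networks without crossing in \S\ref{sec:laminar} and treat all the others in \S\ref{sec:crossing}. Examples are given in \S\ref{sec:examples}.

\section{Generating functions}
\label{sec:gf}

\paragraph{Trees}
Let $A$ be a polynomial probability generating function with $A'(1)<1$. The series $T_A$ defined by $T_A(z)=zA(T_A(z))$ describes the size of a Galton--Watson tree. It also describes the time that a walk whose steps have generating function $A(u)/u$ needs to go down by one. We have $T_A(1)=1$ and $T_A'(1)=1/(1-A'(1))$. If $\deg A\ge2$, then $T_A$ has a finite radius of convergence $\rho_A>1$, and
\begin{equation}
\label{eq:otter}
[z^{n+1}]T_A(z)\sim c\,\rho_A^{-n}n^{-3/2},\qquad c>0,
\end{equation}
along the multiples $n$ of the gcd of the exponents of $A$. The other coefficients vanish~\cite[\S VI.7]{FS09}.

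\paragraph{Three classes}
Let $F$ be an analytic function of $x_1,\dots,x_r$. We say that $F$ is
\begin{itemize}
\item \emph{algebraic of size $N$} if the monomials of degree at most $N$ in $x_1,\dots,x_r,F$ are linearly dependent over $\C$;
\item \emph{D-finite of size $N$} if, for each $i$, the functions $\mathbf{x}^{\mathbf{a}}\partial_i^jF$ with $|\mathbf{a}|\le N$ and $j\le N$ are linearly dependent;
\item \emph{D-algebraic of size $N$} if, for each $i$, the monomials of degree at most $N$ in $x_1,\dots,x_r,F,\partial_iF,\dots,\partial_i^NF$ are linearly dependent.
\end{itemize}
Letting $N$ vary gives the three usual classes, each contained in the next. Each class is closed under sums, products, derivatives, and substitution of rational functions within the domain of analyticity, hence also under the extractions $[x_i^j]$; see~\cite{Lip89} and~\cite[\S6.1]{BBR21}. By Lipshitz's theorem on diagonals~\cite{Lip88}, D-finite power series are also closed under the Hadamard product in one variable,
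$$
\Big(\sum_n a_n(\mathbf{u})z^n\Big)\odot\Big(\sum_n b_n(\mathbf{u})z^n\Big)=\sum_n a_n(\mathbf{u})b_n(\mathbf{u})z^n .
$$
This extends to Laurent polynomials $a_n,b_n$ of degree $O(n)$, by multiplying $z$ and the series by suitable monomials.

We keep track of the size because it survives limits.

\begin{lemma}
\label{lem:size}
The following holds in each of the three classes.
\begin{enumerate}
\item The size is preserved by multiplication by a constant, by invertible changes of variables $x_i\mapsto a_i+b_ix_i$, and by locally uniform limits. It is preserved when one variable is given a fixed value, except for finitely many values.
\item Let $\Theta\subset\mathbb{R}^m$ be convex with non-empty interior. Let $(F_\theta)_{\theta\in\Theta}$ be analytic at the origin, with Taylor coefficients that are continuous on $\Theta$ and real-analytic in its interior. If $F_\theta$ belongs to the class for a set of $\theta$ of positive measure, then all the $F_\theta$ belong to it, with a common size.
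\end{enumerate}
\end{lemma}

\begin{proof}
In the first item, only limits need an argument: normalize the coefficients of the linear relations to have norm one, and extract a convergent subsequence.

Finitely many series are linearly dependent if and only if all the maximal minors of their matrix of coefficients vanish. In the second item, some size $N$ is valid on a set of positive measure. The corresponding minors vanish on this set, hence in the interior of $\Theta$ by analyticity, hence on $\Theta$ by continuity.
\end{proof}

\section{Networks of priority queues}
\label{sec:model}

\subsection{Queueing model}

The servers are numbered $1,\dots,K$. Each has finitely many buffers, totally ordered by priority. Each buffer leads either out of the network or to a given buffer of a server with a larger number. Several buffers may lead to the same one, so that flows may be merged or kept apart.

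There are finitely many flows. At slot $t\ge1$, flow $f$ brings $\A^f_t$ packets to a given buffer. All these variables are independent, and $\A_t^f$ has a polynomial generating function $A_f$ with mean $\lambda_f$. For a set $S$ of flows, we write $A_S=\prod_{f\in S}A_f$. We let $\cF_s$ be the set of flows that visit server $s$. Throughout, we assume that the network is connected, that every buffer is visited by a flow, and that \emph{at least one flow enters the network at each server}.

During a slot, each non-empty server first serves one packet from its non-empty buffer of highest priority. Then the served packets and the new packets join their buffers. Let $\X_t$ be the vector of buffer contents at the end of slot $t$, with $\X_0=0$. The arrival laws are \emph{stable} if $\sum_{f\in\cF_s}\lambda_f<1$ for every $s$. We study the transient and stationary generating functions
$$
\Phi(\mathbf{u},z)=\sum_{t\ge0}\E[\mathbf{u}^{\X_t}]z^t,
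\qquad
\Pi(\mathbf{u})=\lim_{t\to\infty}\E[\mathbf{u}^{\X_t}].
$$
We let $\Theta_d$ be the convex set of stable laws with $\deg A_f\le d$ for all $f$. It carries the Lebesgue measure in the coordinates $[u^j]A_f$, $1\le j\le d$.

\subsection{Competing flows}

For a buffer $k$ of a server $y$, let $H(k)$ be the set of flows that visit $k$ or a buffer of $y$ with higher priority. We call $k$ \emph{free} if all these flows come to $y$ directly from one and the same server, and \emph{contended} otherwise. Packets never wait in a free buffer. We define
$$
\cH=\{H(k): k\text{ is contended}\}.
$$
This family contains every $\cF_s$. It is \emph{laminar} if any two of its members are nested or disjoint. Our result is the following.

\begin{theorem}
\label{th:main}
Consider a network satisfying the above assumptions.
\begin{enumerate}
\item If $\cH$ is laminar, then $\Phi$ and $\Pi$ are D-finite for all stable laws. Each of them is algebraic if and only if the sets $S\in\cH$ with $\deg A_S\ge2$ are totally ordered by inclusion.
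\item If $\cH$ is not laminar and $d\ge2$, then for almost all laws in $\Theta_d$, the function $\Pi$ is not D-finite and the function $\Phi$ is not D-algebraic.
\end{enumerate}
\end{theorem}

Laminarity can be checked locally. We say that a server $x$ \emph{feeds} a server $y$ if some flow goes directly from $x$ to $y$.

\begin{lemma}
\label{lem:local}
The family $\cH$ is laminar if and only if both conditions below hold.
\begin{enumerate}
\item[(C1)] The flows of any server either all leave the network or all go to the same next server. In other words, the network is a sink tree.
\item[(C2)] If $x$ feeds $y$ and $k$ is a contended buffer of $y$, then $\cF_x$ is contained in $H(k)$ or disjoint from it.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\cH$ is laminar, and let $y$ be the smallest server fed by $x$. The sets $\cF_x$ and $\cF_y$ meet, and a flow entering at $y$ is not in $\cF_x$. Hence $\cF_x\subset\cF_y$. Every flow of $x$ thus visits $y$, and goes there directly because $y$ is minimal. This proves (C1). An inclusion $H(k)\subseteq\cF_x$ would now make $k$ free, so laminarity gives (C2).

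Conversely, assume (C1) and (C2). Sets coming from the same server are nested. Sets coming from two servers, neither of which is upstream of the other, are disjoint. Finally, a set coming from a server strictly upstream of $y$ lies in some $\cF_x$ where $x$ feeds $y$, and (C2) applies.
\end{proof}

\subsection{Stationary regime}

The next lemma allows us to apply Lemma~\ref{lem:size} to $\Pi$. For $\Phi$ there is nothing to check, since its coefficients are polynomials in the arrival probabilities.

\begin{lemma}
\label{lem:ergodic}
Fix a bound on the degree of each $A_f$, and let $\Theta$ be the corresponding set of stable laws. On $\Theta$, the function $\Pi$ exists and converges in a polydisc of radius larger than $1$. Its coefficients are continuous on $\Theta$ and real-analytic in the interior.
\end{lemma}

\begin{proof}
Let $N_s$ be the number of packets in the network that still have to be served by $s$, and let $L=\max_s3^{-s}N_s$. If $s$ is non-empty, then $N_s$ has a negative drift. If $s$ is empty, then $N_s\le\sum_{s'<s}N_{s'}\le3^sL/2$. For small $\eta>0$, the function $\mathcal V=\sum_s\exp(\eta3^{-s}N_s)$ therefore satisfies
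$$
\E[\mathcal V(\X_{t+1})\mid\X_t]\le\varrho\,\mathcal V(\X_t)+c\sqrt{\mathcal V(\X_t)},
$$
with constants $\varrho<1$ and $c$ that are locally uniform on $\Theta$. Since $A_f(0)\ge1-\lambda_f>0$, the empty state is reached from any finite set of states in bounded time, with a probability that is locally bounded below. By the geometric drift criterion~\cite[Ch.~15]{MT09}, the return time $\tau$ to the empty state has an exponential tail, locally uniformly on $\Theta$. The chain is aperiodic, so
$$
\Pi(\mathbf{u})=\frac{\sum_{t\ge0}\E[\mathbf{u}^{\X_t};\tau>t]}{\sum_{t\ge0}\proba(\tau>t)} .
$$
As $|\X_t|=O(t)$, this gives the convergence and the continuity. The $t$-th terms are polynomials of degree $O(t)$, with non-negative coefficients, in the probabilities $[u^j]A_f$, $j\ge0$. The sums thus converge uniformly when these probabilities are multiplied by complex numbers close to $1$. This gives analyticity at interior points.
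\end{proof}

We have $\Pi=\lim_{z\uparrow1}(1-z)\Phi$. By Lemma~\ref{lem:size},
\begin{equation}
\label{eq:abel}
\text{if $\Phi$ belongs to one of the three classes, then so does $\Pi$.}
\end{equation}

\subsection{Shifting the clocks}
\label{subsec:clocks}

In this paragraph, we only assume that the servers form a tree in which each server feeds at most one other server. We remove the delay of one slot per hop, as in~\cite{Mor78}.

Let $\ell(s)$ be the distance from $s$ to the root and $D=\max_s\ell(s)$. At server $s$, we call slot $n-\ell(s)$ \emph{round $n$}. A packet served in round $n$ can then be served by the next server in the same round. If $f$ enters at $s$, the number of its packets that become eligible in round $n$ is $\xi^f_n=\A^f_{n-\ell(s)-1}$, taken to be $0$ when the index is not positive. For $n\ge D+2$, these variables are independent with generating functions $A_f$. Let $\Y_n(k)$ be the content of buffer $k$ just after the service of round $n$.

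\begin{lemma}
\label{lem:clocks}
The transient generating functions of $\X$ and $\Y$ belong to the same classes. So do their stationary generating functions.
\end{lemma}

\begin{proof}
The vector $\X_n$ is determined by $\Y_n$ and $\xi_{n+1},\dots,\xi_{n+D+1}$. Conversely, $\Y_{n+D+1}$ is determined by $\X_n$ and the arrivals of slots $n+1,\dots,n+D$. In both cases each server acts at most $D+1$ times, so a buffer holding at least $M=D+2$ packets stays non-empty. For large $n$, the new vector is thus obtained from the old one $\mathbf{x}$ as
$$
\mathbf{x}+\Delta(\min(\mathbf{x},M),\zeta).
$$
Here the minimum is coordinatewise, $\Delta$ is a fixed map, and $\zeta$ is independent of $\mathbf{x}$, with a fixed law of finite support.

Split the old generating function according to the value of $\min(\mathbf{x},M)$. Each part is obtained by applying, in each variable, either $u^j[u^j]$ or $1-\sum_{j<M}u^j[u^j]$. Up to finitely many initial terms, the new generating function is a combination of these parts with Laurent polynomial coefficients. The same relation holds for the limit laws.
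\end{proof}

Suppose that no packet leaves the network strictly upstream of $s$. If a packet is eligible in round $n$ at $s$ or upstream, then every server from there down to $s$ serves a packet in that round. We refer to this fact as \emph{work conservation}.

\section{Laminar networks}
\label{sec:laminar}

In this section, $\cH$ is laminar and we prove the first part of Theorem~\ref{th:main}.

\subsection{Reduction to single-server queues}

Let $k$ be a contended buffer of $y$ and $S=H(k)$. Let $\W_n(S)$ be the number of packets of the flows of $S$ that remain after round $n$, at $y$ or upstream. By (C2), these packets fill the buffers of $y$ with priority at least that of $k$, together with some entire subtrees. Therefore
\begin{equation}
\label{eq:linear}
\W_n(S)=\sum_{k'\succeq k}\Y_n(k')+\sum_{x\text{ feeds }y,\ \cF_x\subseteq S}\W_n(\cF_x),
\end{equation}
where $k'$ runs over those buffers. By work conservation, $y$ serves one of these packets whenever there is one. With $\xi_n(S)=\sum_{f\in S}\xi^f_n$, this reads
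\begin{equation}
\label{eq:lindley}
\W_n(S)=(\W_{n-1}(S)+\xi_n(S)-1)_+ .
\end{equation}
In particular, $\W_n(S)$ only depends on the set $S$, and $\W_n(S')\le\W_n(S)$ if $S'\subseteq S$.

We have $\Y_n(k)=0$ for free buffers. By Eq.~\eqref{eq:linear}, the vectors $\Y_n$ and $\W_n$ are then integer linear functions of each other, and their generating functions differ by monomial substitutions. In view of Lemma~\ref{lem:clocks}, it remains to study $\W$.

\subsection{Generating function}
\label{subsec:formula}

Consider the processes~\eqref{eq:lindley} indexed by any laminar family of non-empty sets of flows, with i.i.d.\ inputs from round $1$ on. Start them from a state $w$ such that $w_{S'}\le w_S$ when $S'\subseteq S$. After round $D+1$, our network is a finite mixture of such systems. Let
$$
\bZ_n(S)=w_S+\sum_{i=1}^n(\xi_i(S)-1)
$$
be the walk without reflection. With one variable $u_S$ per member of the family, we define
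\begin{align*}
\Psi^w_S(v)&=\sum_{n\ge0}z^n\,\E\Big[v^{\bZ_n(S)}\prod_{S'\subseteq S}u_{S'}^{\W_n(S')}\Big],
&
G^w_S(v)&=\sum_{n\ge0}z^n\,\E\Big[v^{\bZ_n(S)}\prod_{S'\subsetneq S}u_{S'}^{\W_n(S')}\Big].
\end{align*}
The transient generating function of $\W$ is $\Psi^w_S(1)$, where $S$ is the set of all flows.

\begin{theorem}
\label{th:formula}
Let $S_1,\dots,S_j$, with $j\ge0$, be the maximal members strictly contained in $S$. Let $S_0=S\setminus(S_1\cup\dots\cup S_j)$ and $T=T_{A_S}(z)$. Then
\begin{align}
\label{eq:hadamard}
G^w_S(v)&=\frac{v^{\,w_S-w_{S_1}-\dots-w_{S_j}}}{1-zv^{j-1}A_{S_0}(v)}\odot\Psi^w_{S_1}(v)\odot\dots\odot\Psi^w_{S_j}(v),\\
\label{eq:reflect}
\Psi^w_S(v)&=G^w_S(vu_S)+\frac{(1-u_S^{-1})\,T^{w_S+1}}{v-T}\,G^0_S(vu_S).
\end{align}
\end{theorem}

\begin{proof}
We have
$$
\bZ_n(S)=\Big(w_S-\sum_{i=1}^jw_{S_i}\Big)+(j-1)n+\sum_{m=1}^n\xi_m(S_0)+\sum_{i=1}^j\bZ_n(S_i).
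$$
The flows of $S_0,\dots,S_j$ are independent, and every member $S'\subsetneq S$ lies in one of $S_1,\dots,S_j$. The coefficient of $z^n$ in $G^w_S$ thus factorizes, which is Eq.~\eqref{eq:hadamard}.

Now consider the first round at which $\bZ_n(S)=-1$. Its generating function is $T^{w_S+1}$. Before that round, $\W_n(S)=\bZ_n(S)$, so the contributions to $\Psi^w_S(v)$ and $G^w_S(vu_S)$ agree. At that round $\W_n(S)=0$, which forces $\W_n(S')=0$ for all $S'\subseteq S$. The strong Markov property gives
$$
\Psi^w_S(v)-G^w_S(vu_S)=T^{w_S+1}\bigg(\frac{\Psi^0_S(v)}{v}-\frac{G^0_S(vu_S)}{vu_S}\bigg).
$$
Taking $w=0$, we find
\begin{equation}
\label{eq:empty}
\Psi^0_S(v)=\frac{v-T/u_S}{v-T}\,G^0_S(vu_S).
\end{equation}
Substituting this in the previous identity yields Eq.~\eqref{eq:reflect}.
\end{proof}

The simultaneous vanishing of the $\W_n(S')$ is the general form of the extra relation found in~\cite{BCPM18} for the tandem. A similar observation is classical for multiplexers fed by on--off sources; see for instance~\cite{Vit86}.

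By induction on $S$, all these series are D-finite. Hence so is $\Phi$, and so is $\Pi$ by~\eqref{eq:abel}.

If $\deg A_S\le1$, then $\W_n(S)$ is identically zero in our network, and $S$ can be removed from the family. If the remaining sets are totally ordered, then $j\le1$ at each step. A Hadamard product with a geometric series only rescales $z$, so $\Phi$ and $\Pi$ are algebraic in this case.

\subsection{Transcendence}
\label{subsec:transc}

Suppose now that $\cH$ has two disjoint members $S_1,S_2$ such that $A=A_{S_1}$ and $B=A_{S_2}$ have degree at least $2$. Let $S$ be the set of all flows, $\lambda$ their total rate, and $C=A_{S\setminus(S_1\cup S_2)}$. Let $\Omega(u_1,u_2,v)$ be the stationary generating function of $(\W(S_1),\W(S_2),\W(S))$. If $\Phi$ or $\Pi$ were algebraic, then $\Omega$ would be algebraic. We show that it is not.

\paragraph{Computation of $\Omega$}
We apply Theorem~\ref{th:formula} to the family $\{S_1,S_2,S\}$. Take $|u_1|,|u_2|\le1$ and $u_S=v$ slightly larger than $1$. The $n$-th coefficient of $G^0_S(v)$ is then bounded by $(A_S(v)/v)^n$, where $A_S(v)<v$. Moreover, $\W_n(S)$ has an exponential moment that is bounded in $n$. We may thus multiply $\Psi^0_S(1)$ by $1-z$ and let $z\uparrow1$ in Eq.~\eqref{eq:empty}, which gives
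\begin{equation}
\label{eq:omega}
\Omega(u_1,u_2,v)=(1-\lambda)(1-v^{-1})\sum_{n\ge0}(vC(v))^n\;[z^n]\Psi^0_{S_1}(v)\;[z^n]\Psi^0_{S_2}(v).
\end{equation}

\paragraph{Removing the poles}
Write $A(u)=a_0+a_1u+uP(u)$, where $P\neq0$ and $P(0)=0$. Let $T=T_A(z)$, so that $z=T/A(T)$. By Eq.~\eqref{eq:empty},
$$
\Psi^0_{S_1}(v)=\frac{v}{v-T}\cdot\frac{(vu_1-T)A(T)}{vu_1A(T)-TA(vu_1)}
=\frac{vA(T)}{a_0(v-T)}\Big(1+\frac{P(T)}{a_0}\,vu_1+O(u_1^2)\Big).
$$
We combine the first two coefficients so as to cancel the pole at $T=v$:
$$
\Big(\frac{a_0P(v)}{v}[u_1^0]-\frac{a_0^2}{v^2}[u_1^1]\Big)\Psi^0_{S_1}(v)=A(T)\,\frac{P(v)-P(T)}{v-T}=:\sum_{n\ge0}r^A_n(v)z^n .
$$
We do the same with $u_2$ and $B$. If $\Omega$ is algebraic, then by Eq.~\eqref{eq:omega} so is
\begin{equation}
\label{eq:R}
R(v)=\sum_{n\ge0}(vC(v))^n\,r^A_n(v)\,r^B_n(v).
\end{equation}

\paragraph{A logarithmic singularity}
The expression $A(T)(P(v)-P(T))/(v-T)$ is a polynomial in $v$ and $T$ with non-negative coefficients. The bound $O(\rho_A^{-n}n^{-3/2})$ of Eq.~\eqref{eq:otter} is stable under convolution. Hence $r^A_n$ is a polynomial of bounded degree, whose coefficients are non-negative and $O(\rho_A^{-n}n^{-3/2})$. Keeping only the term $P(v)/v$ of the quotient, we also get
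$$
r^A_n(v)\ge\frac{P(v)}{v}\,[z^{n+1}]T_A(z)\qquad(v>0).
$$
The same holds for $B$, and the two lower bounds have the same order as the upper bounds along a common arithmetic progression.

Let $v_*>1$ solve $v_*C(v_*)=\rho_A\rho_B$. Then $R$ is analytic for $|v|<v_*$. When Eq.~\eqref{eq:R} is differentiated twice, all terms are non-negative. As $v\uparrow v_*$, the two bounds give
$$
R''(v)\asymp\sum_{n\ge1}n^2\cdot n^{-3}\Big(\frac{vC(v)}{\rho_A\rho_B}\Big)^n\asymp\log\frac1{v_*-v}.
$$
An algebraic function has a Puiseux expansion at $v_*$ and cannot grow at this rate. This completes the proof of the first part of Theorem~\ref{th:main}.

\section{Non-laminar networks}
\label{sec:crossing}

We show that every other network contains one of two systems with three flows, and we study these systems through their Brownian limits.

\subsection{Two obstructions}

Given three flows $f,g,h$, let
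$$
\U_n=(\U_{n-1}+\xi^f_n+\xi^g_n-1)_+ .
$$
The \emph{fork} is the process $(\U_n,\V_n)$ with
$$
\V_n=(\V_{n-1}+\xi^f_n+\xi^h_n-1)_+ .
$$
The \emph{relay} is defined when $\deg A_g\le1$. It is the process $(\U_n,\V_n)$ with
$$
\V_n=(\V_{n-1}+\mathbf{D}_n+\xi^h_n-1)_+,\qquad\mathbf{D}_n=\U_{n-1}+\xi^f_n-\U_n .
$$
Both start from $(0,0)$ and, as in \S\ref{subsec:clocks}, each input may vanish during a fixed number of initial rounds. They are called stable when $\lambda_f+\lambda_g<1$ and $\lambda_f+\lambda_h<1$.

\begin{lemma}
\label{lem:minor}
If $\cH$ is not laminar, then there are three flows $f,g,h$ and one of these two systems with the following property. Take any stable laws in which the other flows bring no packet, with $\deg A_g\le1$ in the case of the relay. If $\Phi$ (resp.\ $\Pi$) belongs to one of the three classes, then so does the transient (resp.\ stationary) generating function of the system.
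\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, there are two cases.
\begin{itemize}
\item Condition (C1) fails at a server $x$. Let $y$ be the smallest server fed by $x$, and let $h$ be a flow entering at $y$. Call a flow of $x$ \emph{inner} if it goes next to $y$. The other flows of $x$ visit no server $s$ with $x<s\le y$.
\item Condition (C1) holds and (C2) fails for $x$, $y$ and $k$. As $k$ is contended, there is a flow $h\in H(k)\setminus\cF_x$. Call a flow of $x$ \emph{inner} if it belongs to $H(k)$.
\end{itemize}
In both cases, $x$ has flows of both kinds. Choose an inner flow $f$ and a non-inner flow $g$ of $x$, in such a way that one of them enters the network at $x$.

Keep only $f,g,h$ and discard the servers after $y$. The flows $f$ and $g$ first meet at $x$. They use different buffers there, since they do not continue to the same buffer. The flow $h$ meets neither of them before $y$. The flow $g$ either avoids $y$ or has a lower priority there than $f$ and $h$, so we can also discard its packets once they have left $x$. Discarding buffers amounts to setting variables to $1$. The servers still in use form a tree with root $y$, to which Lemma~\ref{lem:clocks} applies.

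Let $\U_n$ be the number of packets that remain after round $n$, at $x$ or upstream. By work conservation, it satisfies the stated recursion.

If $f$ has priority over $g$ at $x$, then $g$ delays neither $f$ nor $h$. Let $\V_n$ count the remaining packets of $f$ and $h$, at $y$ or upstream. Work conservation for these two flows gives the fork.

If $g$ has priority over $f$ at $x$, take $\deg A_g\le1$. Each packet of $g$ then crosses $x$ in the round in which it becomes eligible. Thus $\U_n$ only counts packets of $f$, and $x$ forwards $\mathbf{D}_n$ of them in round $n$. Let $\V_n$ count the remaining packets of $f$ at $y$, and those of $h$ at $y$ or upstream. This gives the relay.

In both cases, $\U_n$ and $\V_n$ are sums of coordinates of $\Y_n$.
\end{proof}

\subsection{Stationary regime}

We use the classification of Bousquet-M\'elou, Elvey Price, Franceschi, Hardouin and Raschel~\cite[Theorem~2.2, Table~1 and \S2.3]{BEFHR} in the following special case. Consider a reflected Brownian motion in the quadrant with drift $(-1,-1)$, unit variances and correlation $-\cos\beta$, where $\beta\in(0,\pi)$ and $\beta/\pi$ is irrational. Let the reflection vectors be $(1,r)$ on the vertical axis, with $r\le0$, and $(0,1)$ on the horizontal axis. Define $\varepsilon\in(0,\pi)$ and $\alpha$ by
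$$
\tan\varepsilon=\frac{\sin\beta}{r+\cos\beta},\qquad\alpha=\frac{\beta+\varepsilon-\pi}{\beta}.
$$
Then the Laplace transform of the stationary law is
\begin{equation}
\label{eq:rbm}
\text{D-algebraic iff }\alpha\in\Z+\tfrac\pi\beta\Z,\qquad
\text{D-finite iff }\alpha\in-\N+\tfrac\pi\beta\Z,
\end{equation}
where $\N=\{0,1,\dots\}$. The general criterion has a second alternative, which requires a parameter $\alpha_2$ to lie in $\Z+\frac\pi\beta\Z$. It does not occur here: in the notation of~\cite{BEFHR}, we have $\delta=\beta$ and $\theta=\beta/2$, so $\alpha_2=\frac32-\frac\pi\beta$.

\begin{lemma}
\label{lem:stationary}
Let $d\ge2$. For almost all stable laws of degree at most $d$, the stationary generating function of the fork is not D-finite. For almost all stable laws of degree at most $d$ with $\deg A_g\le1$, that of the relay is not D-algebraic.
\end{lemma}

\begin{proof}
Each system arises from the network with two servers in which $f$ and $g$ enter at the first server, $g$ leaves after it, and $h$ enters at the second. This network has the same stability condition as the system. By the proof of Lemma~\ref{lem:clocks}, each stationary probability of $(\U,\V)$ is a finite combination of stationary probabilities of this network, with coefficients that are polynomial in the laws. Lemmas~\ref{lem:size} and~\ref{lem:ergodic} therefore apply. If the claim fails, then the generating function belongs to the class for \emph{all} stable laws, with a common size.

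For small $\eta>0$, take $A_f=(3+u^2)/4$, $A_g=\frac12+\eta+(\frac12-\eta)u$, and
$$
A_h=A_g\quad\text{(fork)},\qquad A_h=\tfrac34+\eta+(\tfrac14-\eta)u^2\quad\text{(relay)}.
$$
Let $\mathbf{S}_n$ and $\mathbf{S}'_n$ be the partial sums of i.i.d.\ copies of the pair $(\xi^f+\xi^g-1,\ \xi^f+\xi^h-1)$. Unfolding the recursions backwards in time gives the stationary laws
\begin{align*}
(\U,\V)&\overset{d}{=}\Big(\sup_{n\ge0}\mathbf{S}_n,\ \sup_{n\ge0}\mathbf{S}'_n\Big)&&\text{(fork)},\\
(\U,\U+\V)&\overset{d}{=}\Big(\sup_{n\ge0}\mathbf{S}_n,\ \sup_{0\le m\le n}(\mathbf{S}'_m+\mathbf{S}_n-\mathbf{S}_m)\Big)&&\text{(relay)}.
\end{align*}
Both walks have drift at most $-\eta$. Apply Kolmogorov's inequality on dyadic blocks. With probability $1-O(1/M)$, uniformly in $\eta$, the two centered walks stay within $\eta n/4$ up to time $n$ for every $n\ge M/\eta^2$. On this event, the suprema can be restricted to $n\le M/\eta^2$.

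By Donsker's theorem, $\eta(\U,\V)$ thus converges in law as $\eta\to0$, and the limit is given by the same suprema for a Brownian motion with drift. This is the stationary law of the reflected Brownian motion defined by the continuous version of the recursions. We now identify its parameters.
\begin{itemize}
\item In the fork, the drift is $(-1,-1)$, the variances are $1$, the correlation is $3/4$ and $r=0$. Hence $\cos\beta=-3/4$, $\varepsilon=\beta$ and $\alpha=2-\frac\pi\beta$.
\item In the relay, $\mathbf{D}_n=1-\xi^g_n-\iota_n$, where $\iota_n$ indicates that $\U$ is reflected in round $n$. The free increments are therefore $(\xi^f+\xi^g-1,\ \xi^h-\xi^g)$, and $r=-1$. The drift is $(-1,-1)$, the variances are $1$ and the correlation is $-1/4$. Hence $\cos\beta=1/4$, $\varepsilon=(\pi+\beta)/2$ and $\alpha=\frac32-\frac\pi{2\beta}$.
\end{itemize}
In both cases $\beta/\pi$ is irrational, because $2\cos\beta$ is not an algebraic integer.

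The functions $\E[(1-\eta\mu)^{\U}(1-\eta\nu)^{\V}]$ converge to the Laplace transform of the limit, locally uniformly for $\Re\mu,\Re\nu>0$. By Lemma~\ref{lem:size}, this transform is D-finite for the fork, or D-algebraic for the relay. This contradicts~\eqref{eq:rbm}.
\end{proof}

\subsection{Transient regime}

By~\eqref{eq:rbm}, the stationary Brownian limit of the fork is D-algebraic. To go further, we keep the time variable. The last step of the next proof is H\"older's classical argument for the Gamma function; see~\cite{HS08} for its general form and~\cite{DHRS18} for its use with lattice walks.

\begin{lemma}
\label{lem:transient}
Let $d\ge2$. For almost all laws of degree at most $d$, the transient generating function of the fork is not D-algebraic.
\end{lemma}

\begin{proof}
Call this function $\Gamma(u,v,z)$. Its coefficients are polynomials in the laws, stable or not. If the claim fails, then by Lemma~\ref{lem:size} it is D-algebraic for the critical laws $A_f=(3+u^2)/4$ and $A_g=A_h=(1+u)/2$.

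\emph{Brownian limit.} Take a planar Brownian motion started at the origin, with no drift, unit variances and correlation $-\cos\beta=3/4$. Reflect each coordinate at $0$. This gives a process $(\bar\U,\bar\V)$; let $\mathbf{L}$ be the regulator of $\bar\U$. Let $\mathbf{e}$ be an independent exponential time with mean $1$. By Donsker's theorem, as $\eta\to0$,
$$
\eta^2\,\Gamma(1-\eta\mu,1-\eta\nu,1-\eta^2)\longrightarrow\psi(\mu,\nu)=\E\big[e^{-\mu\bar\U_{\mathbf{e}}-\nu\bar\V_{\mathbf{e}}}\big],
$$
locally uniformly for $\Re\mu,\Re\nu>0$. So $\psi$ is D-algebraic, by Lemma~\ref{lem:size}. It\^o's formula and the symmetry of the two coordinates give
\begin{equation}
\label{eq:kernel}
\Big(1-\frac{\mu^2-2\mu\nu\cos\beta+\nu^2}{2}\Big)\psi(\mu,\nu)=1-\mu\,\phi(\nu)-\nu\,\phi(\mu),
\end{equation}
where $\phi(\nu)=\E\int_0^{\mathbf{e}}e^{-\nu\bar\V_t}\,d\mathbf{L}_t$ is analytic for $\Re\nu>0$. Fixing $\nu$ in Eq.~\eqref{eq:kernel} shows that $\phi$ is D-algebraic.

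\emph{Cancelling the kernel.} Let $c=\sqrt2/\sin\beta$. The first factor of Eq.~\eqref{eq:kernel} vanishes at $\mu=c\sin\omega$, $\nu=c\sin(\omega+\beta)$. The function
$$
I(\omega)=\frac{\phi(c\sin\omega)}{c\sin\omega}
$$
is analytic for $0<\Re\omega<\pi$. For $0<\Re\omega<\pi-\beta$, dividing Eq.~\eqref{eq:kernel} by $\mu\nu$ gives
$$
I(\omega)+I(\omega+\beta)=\frac{\cot\omega-\cot(\omega+\beta)}{c^2\sin\beta}.
$$
This relation extends $I$ to a meromorphic function on $\C$. Using it twice, we obtain
$$
I(\omega+2\beta)=I(\omega)+J(\omega),\qquad
J(\omega)=\frac{2\cot(\omega+\beta)-\cot\omega-\cot(\omega+2\beta)}{c^2\sin\beta}.
$$

\emph{H\"older's argument.} Let $\mathbb K=\C(e^{i\omega})$, and let $\sigma$ be the shift by $2\beta$. As $\beta/\pi$ is irrational, the elements of $\mathbb K$ fixed by $\sigma$ are the constants. Since $\phi$ is D-algebraic, some non-zero $Q\in\mathbb K[X_0,\dots,X_N]$ vanishes at $(I,I',\dots,I^{(N)})$. Choose $Q$ with leading coefficient $1$ and with the smallest possible leading monomial in the graded lexicographic order.

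The polynomial $(\sigma Q)(X_0+J,\dots,X_N+J^{(N)})$ vanishes at the same point and has the same leading term, so it equals $Q$. Let $m\ge1$ be the degree of $Q$, and let $Q_m,Q_{m-1}$ be its two highest homogeneous parts. Comparing degrees $m$ and $m-1$, we see that $Q_m$ has constant coefficients and that
$$
Q_{m-1}-\sigma Q_{m-1}=\sum_{l=0}^NJ^{(l)}\,\frac{\partial Q_m}{\partial X_l}.
$$
Extract a monomial that occurs in some $\partial Q_m/\partial X_l$. This gives $\gamma\in\mathbb K$ and constants $c_l$, not all zero, such that
$$
\gamma(\omega)-\gamma(\omega+2\beta)=\sum_lc_lJ^{(l)}(\omega).
$$
Consider the poles of both sides among the odd multiples of $\beta$. The right-hand side has exactly one, at $-\beta$. The function $\gamma$ has finitely many, since these points are distinct modulo $2\pi$. If it has none, then neither has the left-hand side. Otherwise, let $\omega_-$ and $\omega_+$ be the smallest and the largest. The left-hand side then has poles at both $\omega_--2\beta$ and $\omega_+$. Either way, we reach a contradiction.
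\end{proof}

\subsection{End of the proof}

Let $\cH$ be non-laminar, and take the flows and the system given by Lemma~\ref{lem:minor}.

Suppose that $\Pi$ is D-finite on a subset of $\Theta_d$ of positive measure. By Lemmas~\ref{lem:size} and~\ref{lem:ergodic}, it is D-finite on all of $\Theta_d$. This includes all the laws in which only $f,g,h$ bring packets, with total rate less than $1$. By Lemma~\ref{lem:minor}, the stationary generating function of the fork or of the relay is then D-finite on a set of laws of positive measure. This contradicts Lemma~\ref{lem:stationary}.

Suppose next that $\Phi$ is D-algebraic on a subset of $\Theta_d$ of positive measure, hence on all of $\Theta_d$. In the case of the fork, Lemma~\ref{lem:minor} contradicts Lemma~\ref{lem:transient}. In the case of the relay, $\Pi$ is D-algebraic by~\eqref{eq:abel}, and Lemma~\ref{lem:minor} contradicts Lemma~\ref{lem:stationary}. This proves the second part of Theorem~\ref{th:main}.\qed

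\section{Examples}
\label{sec:examples}

\paragraph{The two building blocks}
The priority queue and the tandem of~\cite{BCPM18} have the same family $\cH=\{\{1\},\{1,2\}\}$, hence the same process $\W$. This explains why their analyses are so close. Let $A$ and $B$ be the laws of the two flows. By Theorem~\ref{th:formula}, the stationary generating function of $\W(\{1,2\})-\W(\{1\})$ is
$$
(1-\lambda)\,\frac{(v-1)\,(1-T_A(B(v)))}{(1-B(v))\,(v-T_A(B(v)))} .
$$
Multiplying by $B(v)$ adds the arrivals of the current slot, and gives back the low-priority backlog of~\cite[Theorem~3]{BCPM18}.

\paragraph{Merged flows}
A sink tree with one buffer per server has $\cH=\{\cF_s\}_s$, so its generating functions are D-finite whatever its depth. If every flow can bring two or more packets in a slot, they are algebraic exactly when the tree is a line.

\paragraph{A line with two priority rules}
Let one flow enter at each server of a line and travel to its end, in its own buffers. If earlier flows have priority, then $\cH$ is a chain, and the generating functions are algebraic for any length.

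Now give priority to later flows. With two servers, $\cH=\{\{1\},\{2\},\{1,2\}\}$ is laminar but is not a chain. For $A=B=q+pu^2$, with $q=1-p$ and $0<p<1/4$, the series~\eqref{eq:R} is
$$
R(v)=(pq)^2\sum_{j\ge0}\frac{1}{(j+1)^2}\binom{2j}{j}^2(pqv)^{2j}
=\frac{{}_2F_1\big(-\frac12,-\frac12;1;16p^2q^2v^2\big)-1}{4v^2},
$$
which involves complete elliptic integrals. With three servers, the members $\{1,2\}$ and $\{2,3\}$ cross, and $\Phi$ is almost never D-algebraic.

\paragraph{Random service}
The first queue of the relay serves a packet of $f$ with probability $1-\lambda_g$ in each round. The relay is thus the combination of random service and of the tandem, both of which are solved in~\cite{BCPM18}. By Lemma~\ref{lem:stationary}, its stationary generating function is almost never D-algebraic.

\section{Conclusion}

Among the networks considered here, those whose joint backlog is D-finite for all stable laws are exactly the sink trees in which no contended priority level divides the output of a server. For them, Theorem~\ref{th:formula} expresses the solution with Galton--Watson series and Hadamard products. In this sense, the limitation noted in~\cite{BCPM18} comes from the problem and not from the method: the packets leaving a server must be treated as one aggregate by the traffic that they meet next.

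Our negative result concerns almost all laws and the joint distribution. Exceptional laws exist, for instance those in which a single flow brings packets, and we have not determined them. A single buffer may also have a simple distribution in a non-laminar network. Finally, we do not know whether the stationary generating function of the fork can be D-algebraic for generic batch arrivals; its Brownian limit does not decide this.

\end{document}
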